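# On Calibration and General Position: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that relies on spurious features can fail in a new domain. Wald, Feder, Greenfeld and Shalit proved that calibration on several domains prevents this in a linear-Gaussian model. With $d$ spurious features, a linear classifier calibrated on more than $2d$ environments in general position ignores those features, and almost every choice of environments is in general position. Their proof of the second assertion uses transversality, manifolds of low-rank matrices and the submersion theorem. We prove the full theorem without these tools. The exceptional environments are given by explicit polynomial formulas with fewer inputs than outputs, so a covering by small cubes shows that they have measure zero. The same count shows that $d+2$ generic environments already remove the spurious features, and we show that this number cannot be lowered.

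## 1 Introduction

A feature may predict the label well in one environment and misleadingly in another. Much work on out-of-domain generalization therefore looks for conditions, checkable on training environments, that prevent a model from using such features [1, 7]. Wald et al. [8] proposed multi-domain calibration as one such condition. Their main theorem states that it works for linear classifiers on Gaussian data when the environments are in general position, and that general position fails only on a set of measure zero.

The difficult part of their proof is the measure-zero claim. They associate a family of matrices with the environments and show that it generically avoids several matrix manifolds. This uses a transversality argument imported from [1, Theorem 10], together with a further manifold whose dimension is computed by the submersion theorem.

In this paper we write the exceptional environments down directly. General position fails when certain points $p_i=\Sigma_i x+\mu_i$ lie on one hyperplane. We choose the vector $x$, the hyperplane and the points first, and recover the means as $\mu_i=p_i-\Sigma_i x$. The vector and the hyperplane cost $2d$ parameters, while each of the $k$ points saves one parameter by lying on the hyperplane. For $k>2d$, too few parameters remain to fill a set of positive measure.

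Our contributions are these. We give a self-contained proof of [8, Theorem 1] using only Bayes' rule and a covering by cubes. The whole proof is in Appendix A.1. The same count yields the version with prescribed means from the supplement of [8], and reduces the number of generic environments needed from $2d+1$ to the optimal $d+2$. Separately, we give a short proof of the companion result for regression, correcting one of its hypotheses.

## 2 Calibration and General Position

### 2.1 Problem Setting

We use the model of [8]. An environment is a pair $(\mu,\Sigma)$ in $\mathcal E=\mathbb R^d\times\mathbb S^d_{++}$, where $d\ge1$ is the number of spurious features and $\mathbb S^d_{++}$ is the set of positive definite matrices. There are $k$ training environments $(\mu_i,\Sigma_i)$, $i\in[k]$. We regard $\mathcal E^k$ as an open subset of $\mathbb R^N$, where $N=kd+kd(d+1)/2$, and call a set *null* if it has Lebesgue measure zero.

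The label $Y$ is Bernoulli with the same parameter $\eta\in[0,1]$ in all environments. Given $Y=y$, the features $X=(X_{\rm ns},X_{\rm sp})$ in environment $i$ consist of two independent blocks,

$$
X_{\rm ns}\sim\mathcal N\big((y-\tfrac12)\mu_{\rm ns},\Sigma_{\rm ns}\big),\qquad
X_{\rm sp}\sim\mathcal N\big((y-\tfrac12)\mu_i,\Sigma_i\big).
$$

The non-spurious parameters $\mu_{\rm ns}$ and $\Sigma_{\rm ns}\succ0$ do not depend on $i$. A *linear classifier* has the form $f(X)=\sigma(w^\top X+b)$, where $w=(w_{\rm ns},w_{\rm sp})$ and $\sigma:\mathbb R\to[0,1]$ is any injective Borel function.

**Definition 1.** A classifier $f$ is *calibrated* on a set of environments if $\mathbb E[Y\mid f(X)]=f(X)$ almost surely in each of them.

### 2.2 General Position and Hyperplanes

**Definition 2** ([8]). The training environments are in *general position* if, for every nonzero $x\in\mathbb R^d$, the vectors $(\Sigma_ix+\mu_i,\,1)$, $i\in[k]$, span $\mathbb R^{d+1}$.

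These vectors fail to span exactly when some nonzero $(u,-c)$ is orthogonal to all of them, and their last coordinate then forces $u\ne0$. So general position fails if and only if there are nonzero $x,u\in\mathbb R^d$ and $c\in\mathbb R$ with

$$
u^\top(\Sigma_ix+\mu_i)=c\qquad\text{for all }i\in[k]. \tag{1}
$$

In words, the $k$ points $\Sigma_ix+\mu_i$ lie on one affine hyperplane.

## 3 Results: a Linear-Gaussian Model

We can now state the main theorem.

**Theorem 1** (Wald et al. [8, Theorem 1]). *Let $k>2d$.*

1. *If the training environments are in general position, every linear classifier calibrated on them has $w_{\rm sp}=0$.*
2. *The tuples of environments that are not in general position form a null subset of $\mathcal E^k$.*

The proof is in Appendix A.1. Since the law of $(X_{\rm ns},Y)$ is the same in every environment, a classifier as in part 1 is calibrated on all of $\mathcal E$.

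The supplement of [8] also shows that part 2 survives if the means are fixed in advance. We recover this in Appendix A.2 by solving (1) for an entry of $\Sigma_i$.

**Proposition 1** ([8, Lemma S4]). *Let $k>2d$ and fix any $\mu_1,\dots,\mu_k$. General position holds for almost every $(\Sigma_1,\dots,\Sigma_k)\in(\mathbb S^d_{++})^k$.*

General position excludes every solution of (1), whereas a calibrated classifier only produces solutions with $u=x$. These depend on fewer parameters, so fewer environments are needed to exclude them.

**Proposition 2.** *If $k\ge d+2$, then outside a null subset of $\mathcal E^k$ every linear classifier calibrated on the training environments has $w_{\rm sp}=0$. If $k=d+1$, $0<\eta<1$, $\sigma$ is the logistic function and there is at least one non-spurious feature, this conclusion fails on a nonempty open subset of $\mathcal E^k$.*

The proof is in Appendix A.3. The regression model of [8] is independent of these results and is treated in Appendix A.4.

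## 4 Related Work

The closest work is [8], which contains the only earlier proof of Theorem 1 that we know. Our proof of part 1 is a condensed form of theirs: comparing posterior odds across environments and rescaling the weights are their ideas. The change of method is in part 2, where an explicit parametrization replaces the differential topology that they adapt from Arjovsky et al. [1].

Proving genericity by counting the parameters of the exceptional cases is a classical idea, familiar from the easy Whitney embedding theorem [6, Chapter 6]. It is used for phase retrieval by Balan, Casazza and Edidin [2] and for separating invariants by Dym and Gortler [4], through the dimension theory of algebraic or semialgebraic sets. Here no dimension theory is needed, because (1) can be solved explicitly.

For isotropic covariances, Rosenfeld et al. [7] showed that Invariant Risk Minimization has threshold $d+1$, and [8, Lemma S3] shows that $d+2$ environments suffice for calibration. Proposition 2 obtains the latter number for generic covariances. Other invariance criteria have different environment complexities [3, 5]. The link between calibration and invariance has also been extended to multicalibration [9].

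## 5 Conclusion

We proved the main theorem of [8] from Bayes' rule and a parameter count. The count also explains the hypothesis $k>2d$: a failure of general position is witnessed by a vector and a hyperplane, and each has $d$ parameters. Like the original theorem, our results concern exact calibration of linear models at the population level. They give no bound for approximate calibration or finite samples.

## A Proofs of the Theoretical Results

### A.1 Classification: Proof of Theorem 1

We need one standard fact, which we include with its proof.

**Lemma S1.** *If $U\subseteq\mathbb R^m$ is open, $F:U\to\mathbb R^n$ is continuously differentiable and $m<n$, then $F(U)$ is null.*

*Proof.* The set $U$ is a countable union of closed cubes, and $F$ is Lipschitz on each. Cut one such cube into $r^m$ equal subcubes. Each subcube maps into a cube of side $C/r$, with $C$ independent of $r$. These image cubes have total volume $C^nr^{m-n}$, which tends to $0$ as $r\to\infty$. ∎

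**Proof of part 1.** Suppose that $f$ is calibrated and $w_{\rm sp}\ne0$. In environment $i$, given $Y=y$, the score $w^\top X$ has law $\mathcal N((y-\frac12)m_i,v_i)$, where

$$
m_i=w_{\rm ns}^\top\mu_{\rm ns}+w_{\rm sp}^\top\mu_i,\qquad
v_i=w_{\rm ns}^\top\Sigma_{\rm ns}w_{\rm ns}+w_{\rm sp}^\top\Sigma_iw_{\rm sp}>0.
$$

The ratio of the densities for $y=1$ and $y=0$ at a point $s$ is $e^{t_is}$, where $t_i=m_i/v_i$. Since $\sigma$ is injective, conditioning on $f(X)$ is the same as conditioning on the score. By Bayes' rule, calibration therefore says that

$$
\sigma(s+b)=\frac{\eta e^{t_is}}{\eta e^{t_is}+1-\eta}\qquad\text{for all }i\text{ and almost every }s\in\mathbb R. \tag{2}
$$

The left side is injective in $s$, so $0<\eta<1$ and $t_i\neq0$. It does not depend on $i$, so all the $t_i$ equal one number $t$. Put $x=-t\,w_{\rm sp}\ne0$. The identity $t^2v_i=tm_i$ becomes

$$
x^\top(\Sigma_ix+\mu_i)=t\,w_{\rm ns}^\top\mu_{\rm ns}-t^2\,w_{\rm ns}^\top\Sigma_{\rm ns}w_{\rm ns}. \tag{3}
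$$

The right side does not depend on $i$. Thus (1) holds with $u=x$, contradicting general position. ∎

**Proof of part 2.** If general position fails, then for some $x$ the points $\Sigma_ix+\mu_i$ lie on one hyperplane. On a hyperplane, some coordinate is an affine function of the others. There are only $d$ choices of that coordinate, so by symmetry it suffices to treat the last. The hyperplane is then $\{(z,\,a^\top z+c):z\in\mathbb R^{d-1}\}$ for some $a\in\mathbb R^{d-1}$ and $c\in\mathbb R$. Hence there are $z_1,\dots,z_k\in\mathbb R^{d-1}$ with

$$
\mu_i=\begin{bmatrix}z_i\\ a^\top z_i+c\end{bmatrix}-\Sigma_ix\qquad\text{for all }i\in[k]. \tag{4}
$$

Formula (4) defines a polynomial map

$$
\big(x,\,a,\,c,\,(z_i,\Sigma_i)_{i\in[k]}\big)\longmapsto(\mu_i,\Sigma_i)_{i\in[k]}\in\mathbb R^N
$$

whose image contains all the tuples in question. Each $z_i$ has one coordinate fewer than $\mu_i$, and $(x,a,c)$ has $2d$ coordinates. The map therefore has $N-k+2d<N$ variables, and its image is null by Lemma S1. ∎

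This completes the proof of Theorem 1.

### A.2 Prescribed Means: Proof of Proposition 1

Suppose that (1) holds, and rescale $(u,c)$ so that some $u_j=1$. The linear form $\Sigma\mapsto u^\top\Sigma x$ on symmetric matrices is nonzero, since its value at $ux^\top+xu^\top$ is $\|u\|^2\|x\|^2+(u^\top x)^2>0$. So some entry $(p,q)$ with $p\le q$ has a nonzero coefficient in this form.

Fix $(j,p,q)$, and work on the open set of parameters where that coefficient is nonzero. Solve the $i$-th equation of (1) for $(\Sigma_i)_{pq}$. This expresses $k$ covariance coordinates as smooth functions of the remaining covariance coordinates and of the $2d$ free coordinates of $(x,u,c)$. Since $2d<k$, Lemma S1 shows that the resulting covariance tuples form a null set. There are finitely many choices of $(j,p,q)$. ∎

### A.3 The Number of Environments: Proof of Proposition 2

Let $k\ge d+2$. The derivation of (3) used no assumption on $k$. So a calibrated classifier with $w_{\rm sp}\ne0$ gives $x\ne0$ and $c$ with

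$$
x^\top(\Sigma_ix+\mu_i)-c=0\qquad\text{for all }i\in[k]. \tag{5}
$$

Where $x_j\neq0$, solve the $i$-th equation for $(\mu_i)_j$. The tuple of environments is then a smooth function of its other $N-k$ coordinates and of $(x,c)$. Since $N-k+d+1<N$, Lemma S1 and a union over $j$ prove the first claim.

Now let $k=d+1$. Choose $k$ affinely independent points $(s_i,z_i)\in(0,\infty)\times\mathbb R^{d-1}$, and set $\Sigma_i=s_iI$ and $\mu_i=(-1-s_i,\,z_i)$. Then $x=(1,0,\dots,0)$ and $c=-1$ solve (5). At this solution the Jacobian in $(x,c)$ has rows $(s_i-1,\,z_i,\,-1)$, so it is invertible. By the implicit function theorem, every nearby tuple of environments has a solution of (5) with $x\ne0$ and $c<0$.

Given such a solution, put $w_{\rm sp}=-x$ and choose $w_{\rm ns}$ with

$$
w_{\rm ns}^\top\mu_{\rm ns}-w_{\rm ns}^\top\Sigma_{\rm ns}w_{\rm ns}=c.
$$

This is possible because the left side vanishes at $0$ and tends to $-\infty$ along every ray. Then $m_i=v_i$ for all $i$, so (2) holds with $t_i=1$ and $b=\log\frac{\eta}{1-\eta}$. The classifier is calibrated and has $w_{\rm sp}\ne0$. ∎

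### A.4 Regression with Causal and Spurious Features

In the second model of [8], environment $i$ generates

$$
X_c\sim\mathcal N(\mu_i^c,\Sigma_i^c),\qquad Y=\beta^\top X_c+\xi,\qquad X_{\rm sp}=Y\mu_i+\zeta,
$$

where $X_c\in\mathbb R^{d_c}$, $\xi\sim\mathcal N(0,\sigma_y^2)$ and $\zeta\sim\mathcal N(0,\Sigma_i)$ are independent. A regressor $f=w_c^\top X_c+w_{\rm sp}^\top X_{\rm sp}$ with constant variance estimate $\tau$ is *calibrated* if $\mathbb E[Y\mid f]=f$ and $\operatorname{Var}(Y\mid f)=\tau$ in every training environment. In this subsection, $m_i$ and $v_i$ denote the mean and variance of $Y$ in environment $i$.

**Proposition S1.** *A calibrated regressor has $w_c=\beta$ and $w_{\rm sp}=0$ under either of the following conditions.*

- *(a) The vectors $(\mu_i^c,\,m_i\mu_i)$ span $\mathbb R^{d_c+d}$.*
- *(b) All $m_i$ are nonzero, the points $g_i=\Sigma_i^c\beta-(v_i/m_i)\mu_i^c$ have an affine hull of dimension $d_c-1$, and the $\mu_i$ affinely span $\mathbb R^d$.*

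*Proof.* Put $a=\beta-w_c$ and $r_i=w_{\rm sp}^\top\mu_i$. The residual is $R=Y-f=a^\top X_c+\xi-r_iY-w_{\rm sp}^\top\zeta$. Calibration gives $\mathbb E R=0$ and $\operatorname{Cov}(R,Y)=\mathbb ER^2=\tau$, that is,

$$
a^\top\mu_i^c=r_im_i,\qquad a^\top\Sigma_i^c\beta+\sigma_y^2-r_iv_i=\tau .
$$

Under (a), the first equation forces $(a,-w_{\rm sp})=0$. Under (b), eliminating $r_i$ gives $a^\top g_i=\tau-\sigma_y^2$. Also $\beta^\top g_i=-\sigma_y^2$, and $\beta\neq0$ because $m_i\neq0$. Both $a$ and $\beta$ are thus normal to the affine hull of the $g_i$, so $a=\lambda\beta$ for some $\lambda$. The first equation now reads $w_{\rm sp}^\top\mu_i=\lambda$ for all $i$, which forces $w_{\rm sp}=0$ and $\lambda=0$. ∎

For $\beta\ne0$ and $k\ge\max\{d_c,d+1\}$, condition (b) holds almost everywhere. Indeed, with $m_i\neq0$ and $\Sigma_i^c$ fixed, $\mu_i^c\mapsto g_i$ is an affine bijection from $\{\beta^\top\mu=m_i\}$ onto $\{\beta^\top g=-\sigma_y^2\}$, and almost every choice of $n+1$ points affinely spans an $n$-dimensional affine space. This gives the informal Theorem 2 of [8].

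The formal version in the supplement of [8] has two alternative hypotheses. The second implies (a). The first is insufficient as printed, and (b) replaces it. For a counterexample, take $d_c=d=1$, $\beta=\sigma_y=\mu_i=\Sigma_i=1$, and the four environments $(\mu_i^c,\Sigma_i^c)\in\{1,2\}^2$. The means of $Y$ are nonzero and not all equal, and the $\mu_i$ span $\mathbb R$. The matrix $M_2$ of [8] has rows $(2\Sigma_i^c+1,\ \Sigma_i^c/\mu_i^c,\ 1)$ and full rank, so that hypothesis holds. Yet in every environment $Y$ given $X$ has law $\mathcal N\big(\frac12(X_c+X_{\rm sp}),\frac12\big)$, so $f=\frac12(X_c+X_{\rm sp})$ is calibrated. This does not affect Theorem 1.
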